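# An elementary proof of a corrected oracle property for robust network-based analysis of (epi)genetic measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zhang, Jiang and Ma (2018) relate gene expressions to copy number variations through partially linear median regression with concave and network penalties. Their main theorem states that the oracle estimator is a local minimizer with probability tending to one. We show by counterexamples that the theorem is false as printed. It needs a condition relating the signals to the tuning parameters and a bound on the network penalty. With these two additions, neither of which can be dropped, we prove its full conclusion for a fixed design with matched measurements. The published rate conditions are left unchanged. The proof consists of two short facts about convex functions and Hoeffding's inequality at finitely many deterministic points. It uses no subdifferential calculus, difference-of-convex programming, symmetrization, contraction or chaining.

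**Keywords:** Convexity; Least absolute deviation; Network structure; Oracle property; Partially linear model; Penalization

## 1. Introduction

Regressing gene expressions (GEs) on copy number variations (CNVs) involves many responses, many correlated covariates and long-tailed errors. Wu et al. [16] address these features with a least absolute deviation (LAD) loss, a spline for the *cis*-acting CNV, the minimax concave penalty (MCP) [17], and a network penalty. Their main result, Theorem 2, says that the estimator computed on the true support is, with high probability, a local minimizer of the full criterion.

Proving such a result is difficult because the LAD score is discontinuous and must be controlled at a random point, in every inactive direction. Some studies, such as [11, 15], combine difference-of-convex programming with empirical process bounds. Others, such as [2] and the recent [5], analyze an iterative algorithm, but must still bound the inactive subgradients at the oracle estimator. The analysis in [12] smooths the loss and derives a Bahadur representation. Even the preliminary estimation bound is commonly obtained from symmetrization, contraction and a concentration inequality for suprema [13]. We have not seen the online supplement to [16], so these studies are our points of comparison.

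In this article, only values of the criterion are used. One lemma bounds the minimum of a convex function from its values on a fixed finite set. A second, which is a single application of Jensen's inequality, bounds how fast the function can decrease away from the oracle subspace. No score is computed, and the network penalty enters only through its convexity and Lipschitz constant.

Both lemmas have classical roots. The first is a finite-sample variant of the convexity arguments of Pollard [8] and Hjort and Pollard [3], and it borrows the net argument for operator norms [14]. The second quantifies the principle that the values of a convex function control its slopes [9, Section 24]. The plan of solving the restricted problem and then checking the inactive directions is that of the primal-dual witness method; see [6].

The printed theorem is false, so what we prove is a corrected statement, with the same conclusion and two added conditions. Section 2 gives the settings and Section 3 the results. Section 4 shows that neither addition can be removed. Section 5 is a discussion, and the complete proofs follow it.

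## 2. Data and model settings

There are $n$ subjects, $p$ GEs and $k\ge p$ CNVs. The matched setting of [16] has $k=p$. The design is fixed, with $X_{k+1,i}=1$, and
$$
y_i^m=f_m^*(X_{mi})+\sum_{t\le k+1,\ t\ne m}X_{ti}\alpha_t^{m*}+\varepsilon_i^m,\qquad \sum_{i=1}^n f_m^*(X_{mi})=0 .
$$
For each $m$, the errors are independent and $\Pr(\varepsilon_i^m\le0)=1/2$. Dependence across $m$ is arbitrary. Write $\|v\|_n^2=n^{-1}\sum_i v_i^2$, with functions evaluated at the design points.

Let $S_1,\dots,S_L$, $L\le n$, be B-splines on $[a,b]$ with quasi-uniform knots and fixed order at least $\nu$. Set $B_{m\ell}(x)=\sqrt L\{S_\ell(x)-n^{-1}\sum_iS_\ell(X_{mi})\}$ and $B_m=(B_{m1},\dots,B_{mL})^\top$. Since $S_\ell\ge0$ and $\sum_\ell S_\ell\le1$,
$$
|B_{m\ell}(x)|\le\sqrt L,\qquad \|B_m(x)\|_2\le2\sqrt L. \tag{1}
$$

The parameter for GE $m$ is $\beta^m=(\gamma_m,\alpha^m)\in\mathbb R^{L+k}$. Its design matrix $Z_m$ has rows $z_{mi}^\top=(B_m(X_{mi})^\top,(X_{ti})_{t\ne m})$. Define
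$$
\mathcal D=\{m:f_m^*\ne0\},\qquad \mathcal C_m=\{t:\alpha_t^{m*}\ne0\},\qquad s_m=|\mathcal C_m|,
$$
$$
d_m=s_m+L\,\mathbf 1(m\in\mathcal D),\qquad \rho_m=L^{-\nu}\mathbf 1(m\in\mathcal D).
$$
The *inactive* coordinates are the $\alpha_t^m$ with $t\notin\mathcal C_m$ and, if $m\notin\mathcal D$, those of $\gamma_m$. Let $E_m$ be the $d_m$-dimensional subspace on which they vanish. Let $V_m$ be the orthogonal complement, within $E_m$, of the vectors $(\gamma,0)\in E_m$ with $B_m^\top\gamma\equiv0$.

Throughout, $c$ and $C$ are positive constants independent of $n$ and $m$, and may change between occurrences. Conditions over empty index sets are void.

## 3. Penalized estimation and its oracle property

Let $(a_{jt})$ be the symmetric adjacency matrix of the CNV network, with zero diagonal, and put $J=\max_j\sum_t|a_{jt}|$. The convex part of the criterion for GE $m$ is
$$
G_m(\beta^m)=\frac1n\sum_{i=1}^n|y_i^m-z_{mi}^\top\beta^m|+\lambda_3\sum_{\substack{j<t\le k\\ j,t\ne m}}|a_{jt}|\,|\alpha_j^m-\operatorname{sgn}(a_{jt})\alpha_t^m| .
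$$
For fixed $\zeta>0$, the MCP is $\phi(x;\lambda)=\int_0^{|x|}(\lambda-v/\zeta)_+\,dv$. The full criterion is
$$
\sum_{m=1}^p\Big\{G_m(\beta^m)+\sum_{t\ne m}\phi(\alpha_t^m;\lambda_1)+\phi(\|\gamma_m\|_1;\lambda_2)\Big\}. \tag{2}
$$
An *oracle estimator* is any $\hat\beta$ such that $\hat\beta^m$ minimizes $G_m$ over $E_m$ for every $m$. This is display (10) of [16], with edges between active and inactive CNVs counted in either order. Uniqueness is not assumed. Write $\hat f_m=B_m^\top\hat\gamma_m$.

### 3.1. The published conditions

The regularity conditions are as follows.

**(C1)** $|\mathcal D|$ is fixed, and the $f_m^*$ are bounded in $C^\nu([a,b])$.

**(C2)** The CNV measurements lie in $[a,b]$. There are constants $M_1,M_2>0$ with $M_1\|u\|_2^2\le\|Z_mu\|_n^2\le M_2\|u\|_2^2$ for all $m$ and $u\in V_m$.

**(C3)** On a fixed neighborhood of zero, the errors have densities bounded uniformly away from zero and infinity.

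These are slightly weaker than in [16]. We omit its bound on the derivative of the density, and impose (C2) on $V_m$ instead of $E_m$. The second change matters because a full B-spline basis sums to zero after centering.

By standard spline approximation [10, Chapter 6], (C1) gives a spline within $CL^{-\nu}$ of $f_m^*$ in the supremum norm. Centering at most doubles this error. Thus there is $\gamma_m^*$ with $\|f_m^*-B_m^\top\gamma_m^*\|_\infty\le C\rho_m$. Among the coefficient vectors of this spline, take $\gamma_m^*$ to have the least $\ell_1$ norm. Then $\beta^{m*}=(\gamma_m^*,\alpha^{m*})\in E_m$.

The growth conditions of [16] are
$$
\kappa_n\to\infty,\qquad L\to\infty,\qquad \max_m d_m^2\kappa_n/n\to0,\qquad\lambda_3J\to0. \tag{3}
$$
With constants $C_m\ge1$, define
$$
\delta_m=C_m\big(\sqrt{d_m\kappa_n/n}+\rho_m+\lambda_3J\big),
$$
$$
b_n=\min_{j,m}\Big[\lambda_1+\lambda_3\Big\{\sum_{t\notin\mathcal C_m\cup\{m\}}|a_{jt}|-\sum_{t\in\mathcal C_m}a_{jt}\operatorname{sgn}(\alpha_t^{m*})\Big\}\Big].
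$$
Note that $|b_n-\lambda_1|\le\lambda_3J$. The remaining assumptions are these.

**(C4)** $b_n>0$ and $nb_n\to\infty$.

**(C5)** $\min_{m,\,t\in\mathcal C_m}|\alpha_t^{m*}|/\max_m\delta_m\to\infty$ and $\min_{m\in\mathcal D}\|f_m^*\|_n^2/\max_{m\in\mathcal D}\delta_m\to\infty$.

**(C6)** $\max_m\delta_m\le\lambda_1$ and $\max_{m\in\mathcal D}\delta_m\le\lambda_2$.

In addition,
$$
\ln p=o\big(\kappa_n\min_{m\notin\mathcal D}s_m\big),\qquad \max_m\sqrt{L+s_m}\,\delta_m=o(b_n), \tag{4}
$$
$$
(\max_m s_m\vee L)\ln n+\ln(kp)=o(nb_n), \tag{5}
$$
$$
\max_{m\notin\mathcal D}s_m\ln n+\ln(kp)=o(\lambda_2). \tag{6}
$$
We call (C1)–(C6) and (3)–(6) the *published hypotheses*. Theorem 2 of [16] asserts that they make the oracle estimator a local minimizer of (2) with probability tending to one.

### 3.2. Consistency properties

The first added condition limits the bias caused by the network.

**(C7)** $\max_m\sqrt{s_m(L+s_m)}\,\lambda_3J\to0$.

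A similar condition for a weighted $\ell_1$ penalty appears in [1, Theorem 1]. Define
$$
r_m=\sqrt{d_m\kappa_n/n}+\rho_m+\sqrt{s_m}\,\lambda_3J,\qquad \Delta_m=r_m+\sqrt{d_m}\,r_m^2,\qquad \pi_n=\sum_{m:\,d_m>0}e^{-d_m\kappa_n}.
$$

**Theorem 1.** *Suppose (C1)–(C3), (3) and (C7) hold. For large $n$, with probability at least $1-\pi_n$, every oracle estimator satisfies, for all $m$,*
$$
\|\hat f_m-f_m^*\|_n+\|\hat\alpha^m-\alpha^{m*}\|_2\le C\Delta_m,\qquad G_m(\beta^{m*})-G_m(\hat\beta^m)\le Cr_m^2 .
$$

The second inequality takes the place of the usual analysis of the score.

The other added condition measures the signals from the point at which the MCP becomes flat, whereas (C5) measures them from zero. Conditions of this kind are standard; see [2, (A0)].

**(C8)** $\displaystyle\min_{m,\,t\in\mathcal C_m}\frac{|\alpha_t^{m*}|-\zeta\lambda_1}{\Delta_m}\to\infty$ and $\displaystyle\min_{m\in\mathcal D}\frac{\|\gamma_m^*\|_1-\zeta\lambda_2}{\sqrt L\,\Delta_m}\to\infty$.

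Put $\omega=\sqrt{\ln(k+L)/n}$ and $\sigma=1\vee\max_{m,\ell}\|B_{m\ell}\|_n$. By (1), $\sigma\le\sqrt L$.

**Theorem 2.** *Under the assumptions of Theorem 1, there is a constant $C_0$ with the following property. Suppose*
$$
\lambda_1\ge C_0\big(\max_m r_m+\omega+\lambda_3J\big),\qquad \lambda_2\ge C_0\,\sigma(r_m+\omega)\quad(m\notin\mathcal D). \tag{7}
$$
*Then, for large $n$, both of the following hold with probability at least $1-\pi_n-4/(k+L)$.*

*(a) An oracle estimator is a local minimizer of (2) whenever $|\hat\alpha_t^m|>\zeta\lambda_1$ for all $m$ and $t\in\mathcal C_m$, and $\|\hat\gamma_m\|_1>\zeta\lambda_2$ for all $m\in\mathcal D$.*

*(b) Under (C8), every oracle estimator satisfies these inequalities.*

This yields the corrected main theorem of [16].

**Corollary 1.** *Suppose $k=p$, and assume the published hypotheses, (C7) and (C8). Then, with probability tending to one, every oracle estimator is a local minimizer of (2). The conclusion also holds for $k>p$ if $\ln k=o(n\lambda_1^2)$. In either case, (6) may be replaced by $\lambda_2\ge\sqrt L\lambda_1$.*

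The last sentence covers the rule $\lambda_2=\sqrt L\lambda_1$ used for computation in [16]. The proof does not use (C5), (C6) or (5).

Both additions are mild. Since (4) forces $b_n/\lambda_1\to1$, it implies (C7) whenever $\lambda_1^2\max_m s_m$ is bounded. Under (C8), this is so if the norms $\|\alpha^{m*}\|_2$ are bounded. Also, (3), (4) and (C7) give $\Delta_m=O(\sqrt{L+s_m}\,\delta_m)=o(\lambda_1)$. The first half of (C8) therefore holds if the nonzero linear coefficients are at least $(1+\epsilon)\zeta\lambda_1$ in absolute value, for a fixed $\epsilon>0$. Example 1 shows that the conclusion can fail at $(1-\epsilon)\zeta\lambda_1$.

## 4. Counterexamples

All three examples have standard normal errors, $\mathcal D=\emptyset$, $\lambda_2=n$ and bounded $C_m$. They are not used in the proofs.

The first two share a design. Let $s\to\infty$ through powers of two, and take $n=s^5$ and $k=p=2s+1$. Let $W$ be an $s\times s$ Hadamard matrix whose first row and column consist of ones, with rows $W_\ell$. Each of the $4s$ vectors $(\pm(W_\ell,W_\ell),\pm1)$ is the CNV profile of $n/(4s)$ subjects. CNVs $j$ and $j+s$ coincide for $j\le s$, and all other pairs are uncorrelated. The correlation network of [16] then has $a_{j,j+s}=1$ and no other edges, so $J=1$.

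Each GE $m\le2s$ depends only on CNV $k$, with coefficient $\theta_0$. GE $k$ depends on CNVs $1,\dots,s$, with coefficients $(1+\theta,1,\dots,1)$. Take
$$
L=\kappa_n=s,\qquad\lambda_1=s^{-1/4},\qquad\theta=\zeta\lambda_1/2,\qquad\lambda_3\le3/s .
$$
The active Gram matrices are identities, $\delta_m=O(1/s)$, and $b_n\sim s^{-1/4}$. Hence all the published hypotheses hold if $\theta_0\ge c\lambda_1$.

**Example 1: (C8) cannot be dropped.** Let $\lambda_3=0$, so that (C7) holds, and let $\theta_0=(1-\epsilon)\zeta\lambda_1$ with $0<\epsilon<1$. The oracle coefficient for GE 1 is a sample median and equals $\theta_0+O_P(n^{-1/2})$. Almost surely, the one-sided derivatives of the loss there are at most $2/n$ in absolute value. The MCP has derivative $\{\epsilon+o_P(1)\}\lambda_1$. With probability tending to one, slightly decreasing the coefficient lowers (2).

**Example 2: (C7) cannot be dropped.** Let $\theta_0=1$ and $\lambda_3=3/s$. Then $\Delta_m=O(s^{-1/2})$, so (C8) holds. The quantity in (C7) even stays bounded, at $3\sqrt2$. After sign changes, the oracle criterion for GE $k$ is
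$$
s^{-1}\sum_{\ell=1}^s\Lambda_\ell(W_\ell\alpha)+\lambda_3\|\alpha\|_1 .
$$
Here $\Lambda_\ell(x)$ is the average of $|y-x|$ over $s^4$ independent normal observations. Their mean is $\theta$ for $\ell\ge2$ and $s+\theta$ for $\ell=1$.

The Dvoretzky–Kiefer–Wolfowitz inequality [7] says that an empirical distribution function from $N$ observations has uniform error above $x$ with probability at most $2e^{-2Nx^2}$. So, with probability at least $1-2se^{-s/2}$, every subgradient of $\Lambda_\ell$ at $x$ is within $s^{-3/2}$ of $2\Phi(x-\theta)-1$, for all $x$ and all $\ell\ge2$. Work on this event.

Let $\hat x$ minimize the criterion on the line $\alpha=xe_1$, and put $g=2\Phi(\hat x-\theta)-1$. Choose $g_\ell\in\partial\Lambda_\ell(\hat x)$ satisfying the optimality condition on that line, and set $q_j=s^{-1}\sum_\ell W_{\ell j}g_\ell$. Then $|q_1|\le\lambda_3$. The columns of $W$ other than the first sum to zero, so
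$$
\max\Big\{|q_1-g|,\ \max_{j\ge2}|q_j|\Big\}\le s^{-1}\sum_\ell|g_\ell-g|\le 2/s+s^{-3/2}<\lambda_3 .
$$
It follows that $|g|\le6/s$, and thus $\hat x=\theta+O(1/s)$. By the subgradient inequality, the criterion at any $\alpha$ exceeds its value at $\hat xe_1$ by at least $\sum_{j\ge2}(\lambda_3-|q_j|)|\alpha_j|$. Every oracle estimator therefore lies on the line.

The MCP has derivative $\{1/2+o(1)\}\lambda_1$ at $\hat x$, so local minimality fails as in Example 1. The estimation error is at least $\sqrt{s-1}$, so this example also refutes Theorem 1 of [16] as printed.

**Example 3: unmatched data need a further condition on $k$.** Divide $n=N^2$ subjects into $N$ equal blocks. Take as CNVs all $k=2^N$ sign vectors that are constant on blocks. Let $p=1$, $y_i=1+\varepsilon_i$, $L=\kappa_n=\lfloor\ln n\rfloor$, $\lambda_1=n^{-1/3}$ and $\lambda_3=0$. The published hypotheses, (C7) and (C8) all hold.

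Choosing the best sign in each block gives
$$
\max_{2\le t\le k}\Big|n^{-1}\sum_iX_{ti}\operatorname{sgn}(\varepsilon_i)\Big|=\{\sqrt{2/\pi}+o_P(1)\}\,n^{-1/4}.
$$
The oracle estimator is the sample median, whose residual signs differ from the error signs in $O_P(\sqrt n)$ places. Along some inactive coordinate, the loss thus decreases at a rate of order $n^{-1/4}\gg\lambda_1$. Local minimality fails with probability tending to one.

## 5. Discussion

Avoiding the score also improves the tuning requirement. For one response and $\lambda_3=0$, taking $\kappa_n$ to grow slowly shows that the first inequality in (7) holds when $\sqrt{(L+s_1+\ln k)/n}+L^{-\nu}=o(\lambda_1)$. Condition (4) carries a further factor $\sqrt{L+s_1}$ on the estimation rate. This saving lets Corollary 1 keep the published $\delta_m$, although $r_m$ contains an extra $\sqrt{s_m}$ in its network term.

Like the statement in [16], our result concerns local minimality. It does not say which local minimizer an algorithm finds. The auxiliary Theorem 1 of [16] also states a pointwise bound for $\hat f_m$. We do not prove that bound. Our Theorem 1 uses the empirical $L_2$ norm, and no pointwise bound is needed for the oracle property.

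## Supplementary material: proofs

### A.1. Two facts about convex functions

**Lemma 1.** *Let $\Psi$ be an even convex function on a $d$-dimensional space, with $\Psi(0)=0$ and $\Psi>0$ elsewhere. Let $A\ge1$ and $\eta>0$. There is a set $T$ of at most $(51A^2)^d$ points with the following property. If $F$ is convex, $F(0)=0$, and*
$$
\Psi(v)/A-\eta\le F(v)\le A\Psi(v)+\eta \tag{8}
$$
*for all $v\in T$, then every minimizer $\hat u$ of $F$ satisfies $F(\hat u)\ge-4A\eta$ and $\Psi\{\hat u/(5A^2)\}\le\eta$.*

*Proof.* The set $\{\Psi\le\eta\}$ is a symmetric convex body. It is therefore the ball of radius 5 for some norm $\|\cdot\|$. By convexity, $\Psi(v)\ge\eta\|v\|/5$ when $\|v\|\ge5$.

Put $R=25A^2$, and let $T$ be a maximal 1-separated subset of the ball of radius $R$. Each point of that ball is within distance 1 of $T$. Comparing volumes gives $|T|\le(2R+1)^d\le(51A^2)^d$.

Let $M=F(w)$ be the maximum of $F$ on the ball of radius 2. Choose $v\in T$ within distance 1 of $2w$. Then
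$$
2M\le F(v)+F(2w-v)\le F(v)+M .
$$
Since $\|v\|\le5$, (8) gives $M\le(A+1)\eta$.

Now let $\|u\|\le R$, and choose $v\in T$ within distance 1 of $u/2$. Then $\|2v-u\|\le2$, so
$$
F(u)\ge2F(v)-F(2v-u)\ge2\Psi(v)/A-2\eta-M\ge2\Psi(v)/A-4A\eta .
$$
In particular, $F(u)\ge-4A\eta$. If $\|u\|=R$, then $2\Psi(v)/A\ge(R-2)\eta/(5A)>4A\eta$, and so $F(u)>0=F(0)$. By convexity, all minimizers lie in the ball of radius $R$. Both claims follow. ∎

**Lemma 2.** *Let $F$ be convex on $\mathbb R^q$, with minimum $\mu$ over $E=\{u:u_j=0\text{ for all }j\in I\}$. For any numbers $h_j>0$ and any $u\in\mathbb R^q$,*
$$
F(u)\ge\mu-\sum_{j\in I}w_j|u_j|,\qquad w_j=\frac{\max\{F(h_je_j),F(-h_je_j)\}-\mu}{h_j}.
$$

*Proof.* Give $u$ weight 1. For $j\in I$, give the point $v_j=-\operatorname{sgn}(u_j)h_je_j$ weight $c_j=|u_j|/h_j$. The weighted average lies in $E$. Jensen's inequality gives $(1+\sum_jc_j)\mu\le F(u)+\sum_jc_jF(v_j)$, which implies the claim. ∎

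### A.2. The criterion at a fixed point

Fix $m$ and omit it from the notation. For $u=(u_\gamma,u_\alpha)\in\mathbb R^{L+k}$, define
$$
F(u)=G(\beta^*+u)-G(\beta^*),\qquad \Psi(u)=\frac1n\sum_i\psi(z_i^\top u),\qquad\psi(x)=\int_0^{|x|}\min(v,1)\,dv .
$$
The Huber function $\psi$ is even and convex, with $\psi(x)\le x^2/2$ and $\psi(2x)\le4\psi(x)$. These facts give the first inequality below, and the second follows from the definition:
$$
\psi(x+y)\le2\psi(x)+y^2,\qquad x^2\le2(1+|x|)\psi(x). \tag{9}
$$

**Lemma 3.** *Assume (C1) and (C3). For fixed $u$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$
c\Psi(u)-\mathcal R\le F(u)\le C\Psi(u)+\mathcal R,\qquad \mathcal R=C\rho^2+\lambda_3J\|u_\alpha\|_1+\|Zu\|_n\sqrt{2x/n}.
$$

*Proof.* By the triangle inequality, the network penalty changes by at most $\lambda_3J\|u_\alpha\|_1$.

Write $y_i-z_i^\top\beta^*=\varepsilon_i+\xi_i$, where $\xi_i$ is deterministic and $|\xi_i|\le C\rho$. The loss changes by the average of the independent variables
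$$
Y_i=|\varepsilon_i+\xi_i-z_i^\top u|-|\varepsilon_i+\xi_i|,\qquad |Y_i|\le|z_i^\top u| .
$$
By Hoeffding's inequality [4], this average is within $\|Zu\|_n\sqrt{2x/n}$ of its mean with probability at least $1-2e^{-x}$.

The mean of $Y_i$ is $H_i(z_i^\top u-\xi_i)-H_i(-\xi_i)$, where
$$
H_i(t)=\mathrm E(|\varepsilon_i-t|-|\varepsilon_i|)=\int_0^t\{2\Pr(\varepsilon_i\le v)-1\}\,dv .
$$
The integrand has the sign of $v$. By (C3) and monotonicity, its absolute value lies between constant multiples of $\min(|v|,1)$. Hence $c\psi\le H_i\le C\psi$. The first inequality in (9) now gives
$$
c\psi(z_i^\top u)-C\rho^2\le \mathrm EY_i\le C\psi(z_i^\top u)+C\rho^2 .
$$
Averaging over $i$ completes the proof. ∎

### A.3. Proof of Theorem 1

The case $d=0$ is trivial. Otherwise, let $u\in V$. By (1) and (C2), $|z_i^\top u|\le C\sqrt d\|u\|_2$. Then (C2) and (9) give $M_1\|u\|_2^2\le2(1+C\sqrt d\|u\|_2)\Psi(u)$, and therefore
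$$
\|u\|_2\le C\big\{\sqrt{\Psi(u)}+\sqrt d\,\Psi(u)\big\}. \tag{10}
$$

Put $\tau=\sqrt{d\kappa_n/n}+\sqrt s\,\lambda_3J$, so that $r=\tau+\rho$. By (3) and (C7), $\sqrt d\,\tau\to0$ uniformly in $m$. Apply Lemma 3 with $x=2d\kappa_n$. For large $n$, with $c$ the constant of that lemma,
$$
\mathcal R\le C\rho^2+C\tau\|u\|_2\le C\rho^2+C\tau\sqrt{\Psi(u)}+C\sqrt d\,\tau\,\Psi(u)\le\frac c2\Psi(u)+Cr^2 .
$$
Thus (8) holds at each fixed point of $V$ with probability at least $1-2e^{-2d\kappa_n}$, for a constant $A$ and $\eta=Cr^2$.

By (10), Lemma 1 applies to $\Psi$ on $V$, and its set $T$ is deterministic. For large $n$, the probability that (8) fails somewhere on $T$ is at most $2(51A^2)^de^{-2d\kappa_n}\le e^{-d\kappa_n}$.

Suppose (8) holds on $T$, and let $\hat u$ be the projection of $\hat\beta-\beta^*$ onto $V$. Projection changes neither the spline nor the linear coefficients, so $\hat u$ minimizes $F$ on $V$. Lemma 1 and (10) give
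$$
\min_EF=F(\hat u)\ge-Cr^2,\qquad\|\hat u\|_2\le C(r+\sqrt d\,r^2)=C\Delta. \tag{11}
$$
Finally, $\hat\alpha-\alpha^*=\hat u_\alpha$, and (C2) gives $\|\hat f-f^*\|_n\le\sqrt{M_2}\|\hat u_\gamma\|_2+C\rho$. A union bound over $m$ completes the proof. ∎

### A.4. Proof of Theorem 2

For each inactive coordinate $j$, set $\sigma_j=\max(1,|a|,|b|)$ if it is linear and $\sigma_j=\sigma$ if it is a spline coordinate. Put $h=r+\omega$ and $h_j=h/\sigma_j$. At $u=\pm h_je_j$, we have $\|Zu\|_n\le h$ and $\Psi(u)\le h^2/2$. Lemma 3 with $x=3\ln(k+L)$ gives
$$
F(\pm h_je_j)\le Ch^2+\lambda_3Jh_j\mathbf 1(j\text{ linear}). \tag{12}
$$
Over all $m$ there are at most $2p(k+L)$ such points. Hence (11) and (12) hold simultaneously with probability at least $1-\pi_n-4/(k+L)$. Work on this event.

The constants of Lemma 2 satisfy $w_j\le C\sigma_jh+\lambda_3J\mathbf 1(j\text{ linear})$. For large $C_0$, (7) bounds them by $\lambda_1/2$ for linear coordinates and $\lambda_2/2$ for spline coordinates. So, for every $\beta=(\gamma,\alpha)$,
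$$
G(\beta)+\frac{\lambda_1}2\sum_{t\notin\mathcal C_m}|\alpha_t|+\frac{\lambda_2}2\|\gamma\|_1\mathbf 1(m\notin\mathcal D)\ge G(\hat\beta). \tag{13}
$$

(a) Near $\hat\beta$, the active MCP terms are constant, because $\phi(x;\lambda)$ is constant for $|x|\ge\zeta\lambda$. The inactive terms vanish at $\hat\beta$. Near $\hat\beta$ they dominate the added terms in (13), because $\phi(x;\lambda)\ge\lambda|x|/2$ for $|x|\le\zeta\lambda$. Summing over $m$ shows that $\hat\beta$ is a local minimizer of (2).

(b) By (11), $|\hat\alpha_t|\ge|\alpha_t^*|-C\Delta$. The vector $\hat\gamma-\hat u_\gamma$ represents the same spline as $\gamma^*$, so its $\ell_1$ norm is at least $\|\gamma^*\|_1$. Hence $\|\hat\gamma\|_1\ge\|\gamma^*\|_1-C\sqrt L\,\Delta$. Now apply (C8). ∎

### A.5. Proof of Corollary 1

It suffices to verify (7) and $\pi_n\to0$. The first part of (4) gives $s_m\ge1$ for $m\notin\mathcal D$, and
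$$
\pi_n\le|\mathcal D|e^{-\kappa_n}+p\exp\big(-\kappa_n\min_{m\notin\mathcal D}s_m\big)\to0 .
$$
Both $r_m$ and $\lambda_3J$ are at most $\sqrt{L+s_m}\,\delta_m=o(b_n)$. Since $|b_n-\lambda_1|\le\lambda_3J$, we obtain $b_n\sim\lambda_1$ and $\max_mr_m+\lambda_3J=o(\lambda_1)$.

Some $m$ satisfies $\ln p=o(d_m\kappa_n)$: any $m\notin\mathcal D$ does, and if there is none, then $p$ is fixed. For that $m$,
$$
L+\ln p=O(Ld_m\kappa_n)=O(nL\delta_m^2)=o(n\lambda_1^2).
$$
As $n\omega^2\le L+\ln k$, either assumption on $k$ gives $\omega=o(\lambda_1)$. This proves the first inequality in (7). It also proves the second when $\lambda_2\ge\sqrt L\lambda_1$.

If (6) is assumed instead, replace $\kappa_n$ by $\min\{\kappa_n,\ln(np)\}$. This preserves (3), (C8) and the first inequality in (7), and increases $\pi_n$ by at most $1/n$. For $m\notin\mathcal D$, the bounds $\sigma^2\le L\le n$ and (C7) give
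$$
\sigma(r_m+\omega)\le\sqrt{s_m\ln(np)}+\sqrt{\ln(k+n)}+o(1)=O\{s_m\ln n+\ln(kp)\}=o(\lambda_2).
$$
Theorem 2 now applies. ∎
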